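# Limit cycles of under-relaxed compositions of EM operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordered subsets EM method of emission tomography composes operators that need not be nonexpansive. We study its under-relaxed form for arbitrary subsets and an arbitrary nonnegative system matrix without zero rows or columns. For all positive data outside an algebraic hypersurface, and all relaxation parameters below a data-dependent threshold, we prove that every positive starting point leads to a limit cycle. As the relaxation vanishes, these cycles converge to a maximum likelihood solution, which is the counterpart of De Pierro's conjecture in this setting. The limit is the entropic projection of the starting point onto a face of the solution set, and we characterize this face variationally. An example shows that some data must be excluded.

## 1 Introduction

Sequential methods applied to inconsistent problems typically produce cycles, and under-relaxation is the usual way to pull these cycles towards a solution of the corresponding parallel method. Baillon, Combettes, and Cominetti [3] analyzed this mechanism for nonexpansive operators. We analyze it for the multiplicative operators of emission tomography. Products, quotients, logarithms, exponentials, and inequalities of vectors are understood componentwise.

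**Assumption 1.1.** $m\ge2$ and $I=\{1,\dots,m\}$. For every $i\in I$, $A_i$ is a nonnegative $M_i\times n$ matrix with column sums at most $1$, and $b_i\in\mathbb R^{M_i}$ is a positive vector. Stacking them gives $A\in\mathbb R^{M\times n}$ and $b\in\mathbb R^M$, and $A$ has no zero row or column. On $D=\{x\ge0\mid Ax>0\}$ we set
$$
\begin{cases}
T_i x=x+x\,A_i^\top\big(b_i/(A_ix)-\mathbf 1\big)\qquad(i\in I)\\[1mm]
T=\frac1m\sum_{i\in I}T_i\\[1mm]
R^\varepsilon=\big(\mathrm{Id}+\varepsilon(T_m-\mathrm{Id})\big)\circ\cdots\circ\big(\mathrm{Id}+\varepsilon(T_1-\mathrm{Id})\big)\qquad(0<\varepsilon\le1).
\end{cases}\tag{1.1}
$$

These operators map $D$ to itself and preserve supports. The bound on the column sums is only a normalization, since multiplying $A$ and $b$ by a common factor rescales $\varepsilon$. When all the column sums equal $1$, $T$ is the EM operator [21] and $R^1$ is one sweep of ordered subsets EM [17]. In general, $R^\varepsilon$ is one sweep of the algorithm RAMLA of Browne and De Pierro [7]. The target is the polytope $S$ of maximum likelihood solutions, that is, of minimizers over $D$ of
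$$
\Phi(x)=\mathrm{KL}(b,Ax),\quad\text{where}\quad \mathrm{KL}(x,y)=\sum_j\Big(x_j\log\frac{x_j}{y_j}-x_j+y_j\Big).\tag{1.2}
$$
Starting from $y_0^\varepsilon=y_0>0$, consider the process
$$
(\forall k\in\mathbb N)(\forall i\in I)\quad y^\varepsilon_{km+i}=\big(\mathrm{Id}+\varepsilon(T_i-\mathrm{Id})\big)y^\varepsilon_{km+i-1}.\tag{1.3}
$$
The first question is whether $(y^\varepsilon_{km+1},\dots,y^\varepsilon_{km+m})_{k\in\mathbb N}$ converges to a cycle, that is, to a solution of
$$
(\forall i\in I)\quad x_i^\varepsilon=\big(\mathrm{Id}+\varepsilon(T_i-\mathrm{Id})\big)x^\varepsilon_{i-1},\quad\text{where}\quad x_0^\varepsilon=x_m^\varepsilon.\tag{1.4}
$$
The second is whether these limit cycles converge to a point of $S$ as $\varepsilon\to0$.

For projections onto convex sets the first question is classical [15], and the second is De Pierro's conjecture [14]. The conjecture holds for affine subspaces in finite dimension [11] and for regular families of them in Hilbert spaces [4]. The limit is then the least-squares solution nearest to $y_0$. In [3] the conjecture is extended to nonexpansive operators under uniqueness or stability hypotheses, in the latter case by comparing (1.3) with the flow $x'=Tx-x$ on bounded time intervals. It fails for general convex sets [12].

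For the operators (1.1), even the first question is unsettled. Convergence is known for consistent data [8], and limit cycles are known to exist for proportional fitting with two marginals; see [6]. There are also convergence results for diminishing relaxation parameters, under additional hypotheses such as strict convexity [1, 7, 16]. With constant relaxation and inconsistent data, limit cycles have long been observed [9] (see also the survey [10]), but we know of no published proof for a general system matrix. The main difficulty arises when $S$ is not a singleton. The iterates can then drift along $S$ on time scales that the flow does not see.

We answer both questions, without any rank condition on $A$, for small $\varepsilon$ and for data that we call regular. In Section 2 we show that all positive data outside an algebraic hypersurface are regular. We also introduce a variant of the dual likelihood problem in which an arithmetic mean is replaced by a geometric mean. In Section 3 we prove the following for regular data and small $\varepsilon$ (Theorem 3.5).

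- Every positive orbit converges linearly to a cycle. The support of this cycle is exactly the active set of the modified dual problem. It defines a face $F$ of $S$ that depends neither on $y_0$ nor on the order of the operators.
- There is a vector $c^\varepsilon\ge0$ such that, after an initial layer and uniformly in $k$, the $k$th sweep lies within $O(\varepsilon)$ of the minimizer over $S$ of $\mathrm{KL}(\cdot,y_0)+k\langle c^\varepsilon,\cdot\rangle$.
- The limit cycles lie within $O(\varepsilon)$ of the entropic projection of $y_0$ onto $F$.

Cycles of projections admit no variational characterization [2], whereas here their supports do. On open sets of data, $F$ can be a single vertex that is selected at an arbitrarily high order in $\varepsilon$ (Example 3.8). Finally, we give nonregular data for which an orbit has no limit cycle for any small $\varepsilon$ (Proposition 3.9). We make no claim about the unrelaxed case $\varepsilon=1$.

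Several ingredients come from elsewhere. The use of $\mathrm{KL}$ as a Lyapunov function is standard for EM methods [8, 21], and our optimal bases imitate those of the simplex method. The minimizers above form an entropic penalty path, as in [13]. Penalties analogous to the second-order part of $c^\varepsilon$ appear in work on stochastic gradient methods [18, 20].

**Notation.** The columns of $A$ are $a_1,\dots,a_n$. For $B\subset\{1,\dots,n\}$, $A_B$ and $x_B$ are the corresponding submatrix and subvector. The blocks of $u\in\mathbb R^M$ are $(u_i)_{i\in I}$. For a face $F$ of $S$, $P_Fy_0$ is the minimizer of $\mathrm{KL}(\cdot,y_0)$ over $F$. The orthogonal projector onto a subspace $N$ is $\mathrm{proj}_N$. Assumption 1.1 is in force throughout.

## 2 Regular data and a variational problem

Set $\rho(z)=b/z-\mathbf 1$, so that $\nabla\Phi(x)=-A^\top\rho(Ax)$. The sublevel sets of $\Phi$ are compact subsets of $D$, and $\mathrm{KL}(b,\cdot)$ is strictly convex. Hence $A$ takes a single value $\bar z$ on $S$, and $S=\{x\ge0\mid Ax=\bar z\}$. We set
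$$
\bar r=\rho(\bar z),\qquad J=\{j\mid\langle a_j,\bar r\rangle=0\},\qquad L=\operatorname{ran}A_J.\tag{2.1}
$$
By optimality, $A^\top\bar r\le0$ and every point of $S$ is supported in $J$. Thus $\bar z\in L$ and $\bar r\in L^\perp$.

Let $x=x^{(0)},\dots,x^{(m)}=R^\varepsilon x$ be the points visited during a sweep, and collect the residuals in $r^\varepsilon(x)=(b_i/(A_ix^{(i-1)})-\mathbf 1)_{i\in I}$. Then we have the exact formula
$$
R^\varepsilon x=x\exp\big(\varepsilon g^\varepsilon(x)\big),\quad\text{where}\quad g^\varepsilon(x)=\frac{G(\varepsilon r^\varepsilon(x))}{\varepsilon}\quad\text{and}\quad G(u)=\sum_{i\in I}\log(\mathbf 1+A_i^\top u_i).\tag{2.2}
$$
The map $G$ is analytic near $0$, with $G(0)=0$ and $G'(0)=A^\top$. It does not depend on $b$, on $\varepsilon$, or on the order of the blocks. Both $r^\varepsilon(x)$ and $g^\varepsilon(x)$ extend smoothly to a neighborhood of $\{0\}\times D$ in the variables $(\varepsilon,x)$. Therefore, in the $C^1$ norm on compact subsets of $D$,
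$$
r^\varepsilon=\rho\circ A+O(\varepsilon)\quad\text{and}\quad g^\varepsilon=-\nabla\Phi+O(\varepsilon).\tag{2.3}
$$

Suppose that the columns of $A_B$ are linearly independent. The implicit function theorem provides an analytic germ $\omega_B\colon\ker A_B^\top\to\mathbb R^M$ at $0$ such that
$$
G_B(\omega_B(v))=0,\qquad \omega_B(v)-v\in\operatorname{ran}A_B,\qquad\omega_B(v)=v+O(\|v\|^2).\tag{2.4}
$$
Every sufficiently small zero of $G_B$ is of the form $\omega_B(v)$. Let $E_B\supset B$ be the set of indices $j$ for which $G_j\circ\omega_B$ vanishes identically. For $j\notin E_B$, let $h_{B,j}$ be the first nonzero homogeneous term of the Taylor series of $G_j\circ\omega_B$, and let $p_{B,j}$ be its degree.

We call $B\subset J$ a *basis* if $(a_j)_{j\in B}$ is a basis of $L$. In this case $\ker A_B^\top=L^\perp$, and the linear term of $G_j\circ\omega_B$ is the restriction of $\langle a_j,\cdot\rangle$ to $L^\perp$. Consequently $E_B\subset J$, $p_{B,j}=1$ for $j\notin J$, and $p_{B,j}\ge2$ for $j\in J\smallsetminus E_B$.

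**Definition 2.1.** The vector $b$ is *regular* if the following hold.

(a) For every $x\in S$, the columns $(a_j)_{j\in\operatorname{supp}x}$ span $L$.

(b) For every basis $B$ and every $j\notin E_B$, $h_{B,j}(\bar r)\ne0$.

**Proposition 2.2.** *There is a nonzero polynomial, depending only on $(A_i)_{i\in I}$, that vanishes at every positive vector $b$ which is not regular.*

*Proof.* We have $b=\bar z(\mathbf 1+\bar r)$, where $(\bar z,\bar r)$ lies in the $M$-dimensional space $L\times L^\perp$. If (a) fails, $\bar z$ lies in a proper subspace of $L$ spanned by columns of $A$. If (b) fails, $\bar r$ is a zero of one of the nonzero polynomials $h_{B,j}$ on $L^\perp$. There are finitely many choices for $L$, for these subspaces, and for these polynomials. Hence the nonregular data lie in the image, under a polynomial map, of a finite union of algebraic sets of dimension less than $M$. This image and its Zariski closure have dimension less than $M$ [5, Section 2.8]. ∎

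**Remark 2.3.** Proposition 2.2 also applies to integer counts. Let the entries of $b$ be independent Poisson variables with mean vector $t\mu$, where $\mu>0$ is fixed. Each entry takes any given value with probability $O(t^{-1/2})$. By induction on the number of variables, a fixed nonzero polynomial vanishes at $b$ with probability $O(t^{-1/2})$. Thus $b$ is positive and regular with probability $1-O(t^{-1/2})$ as $t\to+\infty$.

Set $\Psi(r)=\langle b,\log(\mathbf 1+r)\rangle$. The dual likelihood problem is to maximize $\Psi$ over the vectors $r>-\mathbf 1$ such that $A^\top r\le0$. Its unique solution is $\bar r$, because $\Psi$ is strictly concave, $\nabla\Psi(\bar r)=\bar z$, and $\langle\bar z,r\rangle\le0=\langle\bar z,\bar r\rangle$ for every feasible $r$. The constraint says that the arithmetic mean of the vectors $\mathbf 1+\varepsilon A_i^\top r_i$ is at most $\mathbf 1$. Using the geometric mean instead leads to the problem
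$$
\underset{r>-\mathbf 1}{\text{maximize}}\ \ \Psi(r)\quad\text{subject to}\quad\prod_{i\in I}\big(\mathbf 1+\varepsilon A_i^\top r_i\big)\le\mathbf 1.\tag{2.5}
$$
The *active set* of a feasible point $r$ is $\{j\mid G_j(\varepsilon r)=0\}$. We call a basis $B$ *optimal* if it is the support of a vertex of $S$ and $h_{B,j}(\bar r)<0$ for every $j\notin E_B$.

**Proposition 2.4.** *Suppose that $b$ is regular. For every sufficiently small $\varepsilon$, problem (2.5) has solutions, and the active set of each solution is $E_B$ for some optimal basis $B$. In particular, an optimal basis exists.*

*Proof.* Let $\varepsilon\le1/(2m)$. Since $G(u)\le A^\top u$, the point $\bar r$ is feasible. Each factor in (2.5) is at least $1-\varepsilon$. Hence, at a feasible point, each factor is at most $(1-\varepsilon)^{1-m}\le1+2m\varepsilon$, and so $A_i^\top(\mathbf 1+r_i)\le(2m+1)\mathbf 1$. As $A$ has no zero row, the feasible points with $\Psi(r)\ge\Psi(\bar r)$ lie in a compact subset of $\{r>-\mathbf 1\}$ that does not depend on $\varepsilon$. Thus solutions exist. Their cluster points as $\varepsilon\to0$ solve the dual likelihood problem, so they converge to $\bar r$.

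Take solutions $r_\varepsilon$ along a sequence $\varepsilon\to0$. It suffices to prove the assertion along a subsequence, and we may assume that the active set is a fixed set $E'$. The Fritz John conditions give $\mu_\varepsilon\ge0$ and a vector $\lambda_\varepsilon\ge0$ supported in $E'$ such that
$$
\mu_\varepsilon+\langle\mathbf 1,\lambda_\varepsilon\rangle=1\quad\text{and}\quad\mu_\varepsilon\nabla\Psi(r_\varepsilon)=A\lambda_\varepsilon+O(\varepsilon).
$$
A cluster point $(\mu,\lambda)$ satisfies $\mu\bar z=A\lambda$. Since $A$ is nonnegative and has no zero column, $\mu>0$. Hence the face $\{x\in S\mid\operatorname{supp}x\subset E'\}$ is nonempty. Let $B$ be the support of one of its vertices. The columns of $A_B$ are independent, so $B$ is a basis by (a).

Since $B\subset E'$, we have $\varepsilon r_\varepsilon=\omega_B(\varepsilon v_\varepsilon)$ for small $\varepsilon$, where $v_\varepsilon=\mathrm{proj}_{L^\perp}r_\varepsilon\to\bar r$. Thus $E_B\subset E'$. For $j\notin E_B$,
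$$
0\ge G_j(\varepsilon r_\varepsilon)=\varepsilon^{p_{B,j}}\big(h_{B,j}(\bar r)+o(1)\big).
$$
By (b), $h_{B,j}(\bar r)<0$ and $j\notin E'$. Therefore $B$ is optimal and $E'=E_B$. ∎

## 3 Convergence of the under-relaxed iterations

In Sections 3.1–3.3 we work under a second standing assumption.

**Assumption 3.1.** The vector $b$ is regular and $B$ is an optimal basis. We write $E=E_B$ and, for $j\notin E$, $p_j=p_{B,j}$ and $\gamma_j=-h_{B,j}(\bar r)>0$. Moreover,
$$
F=\{x\in S\mid\operatorname{supp}x\subset E\}\quad\text{and}\quad c_j^\varepsilon=\begin{cases}\gamma_j\varepsilon^{p_j},&\text{if }j\in J\smallsetminus E;\\0,&\text{otherwise.}\end{cases}\tag{3.1}
$$

Let $\Theta=(A_B^\top A_B)^{-1}A_B^\top A$, with columns $\theta_j\in\mathbb R^B$. Then $a_j=A_B\theta_j$ for $j\in J$, and $\bar z=A_B\zeta$ for a positive vector $\zeta\in\mathbb R^B$. We fix a point $\hat x\in F$ whose support is exactly $E$. One is obtained by giving a small value $t>0$ to the coordinates in $E\smallsetminus B$ and setting $\hat x_B=\zeta-t\sum_{j\in E\smallsetminus B}\theta_j$.

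Set $V=\mathrm{KL}(\hat x,\cdot)$. By (2.2), uniformly for positive $x$ in a compact subset of $D$,
$$
V(R^\varepsilon x)-V(x)=\varepsilon\langle x-\hat x,g^\varepsilon(x)\rangle+O\big(\varepsilon^2\|x\,g^\varepsilon(x)\|\big).\tag{3.2}
$$

### 3.1 Localization of the orbits

We use the compact convex sets
$$
K_\kappa=\{x\mid0\le x\le\kappa\mathbf 1,\ Ax\ge\kappa^{-1}\mathbf 1\}\quad\text{and}\quad U_\delta=\{x\in D\mid\Phi(x)\le\min\Phi+\delta\}.
$$

**Lemma 3.2.** *There exist $\kappa_0>0$ and $\delta_0>0$ such that the following hold for every $\kappa\ge\kappa_0$ and every $\delta\in\,]0,\delta_0]$.*

(i) *If $\varepsilon\le1/(2m)$, then $R^\varepsilon(K_\kappa)\subset K_\kappa$ and every orbit of $R^\varepsilon$ enters $K_\kappa$.*

(ii) *If $\varepsilon$ is sufficiently small, depending on $\kappa$ and $\delta$, then $R^\varepsilon(U_\delta)\subset U_\delta$, and $V(R^\varepsilon x)\le V(x)-\varepsilon\delta/2$ for every positive $x\in K_\kappa\smallsetminus U_\delta$.*

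*Proof.* (i): Let $\alpha$ be the smallest positive entry of $A$. The $i$th step maps $x$ to $x(\mathbf 1-\varepsilon A_i^\top\mathbf 1)+\varepsilon e$, where $e=xA_i^\top(b_i/(A_ix))$. The vector $e$ is nonnegative and its entries add up to $\|b_i\|_1$. Also $A_ie\ge\alpha b_i$, because the diagonal of the nonnegative matrix $A_i\operatorname{diag}(x)A_i^\top$ is at least $\alpha A_ix$. Over one sweep this gives
$$
R^\varepsilon x\le(1-\alpha\varepsilon)x+\varepsilon\|b\|_1\mathbf 1\quad\text{and}\quad AR^\varepsilon x\ge(1-m\varepsilon)Ax+\varepsilon\alpha b/2.
$$
It suffices to take $\kappa_0>\max\{\|b\|_1/\alpha,\ 2m/(\alpha\min b)\}$.

(ii): A point $x\in D$ with $x\nabla\Phi(x)=0$ minimizes $\Phi$ among the points of $D$ supported in $\operatorname{supp}x$. Hence $\Phi$ takes finitely many values at such points. Choose $\delta_0$ so that none of these values lies in $]\min\Phi,\min\Phi+\delta_0]$. On $U_\delta$, (2.3) gives
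$$
\Phi(R^\varepsilon x)=\Phi(x)-\varepsilon\sum_jx_j(\partial_j\Phi(x))^2+O(\varepsilon^2).
$$
The sum is nonnegative, and it is bounded away from $0$ on the compact set where $\delta/2\le\Phi-\min\Phi\le\delta$. This proves the invariance of $U_\delta$. The last assertion follows from (3.2), (2.3), and the inequality $\langle x-\hat x,\nabla\Phi(x)\rangle\ge\Phi(x)-\min\Phi$. ∎

### 3.2 A Lyapunov function near the solution set

The drift along $S$ can be of any order in $\varepsilon$. We therefore need error terms that are small relative to the motion itself. For $x\in U_\delta$, set
$$
q(x)=g_B^\varepsilon(x),\qquad\ell(x)=-\frac1\varepsilon G\Big(\omega_B\big(\varepsilon\,\mathrm{proj}_{L^\perp}r^\varepsilon(x)\big)\Big),\qquad\Lambda(x)=\langle x,\ell(x)\rangle.\tag{3.3}
$$
In this subsection $\delta$ and $\varepsilon$ are small and all estimates are uniform in $x\in U_\delta$. The constants in $O(\cdot)$ do not depend on $(\delta,\varepsilon)$, and $o(1)$ refers to $(\delta,\varepsilon)\to(0,0)$.

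**Lemma 3.3.** *We have $\ell_j(x)=0$ for $j\in E$, and*
$$
(\forall j\notin E)\quad\varepsilon\ell_j(x)=\gamma_j\varepsilon^{p_j}\big(1+O(\varepsilon+\|Ax-\bar z\|)\big).\tag{3.4}
$$
*In particular, $\ell(x)\ge0$. Furthermore,*
$$
g^\varepsilon(x)=-\ell(x)+\Theta^\top q(x)+O(\varepsilon\|q(x)\|).\tag{3.5}
$$

*Proof.* Set $v=\mathrm{proj}_{L^\perp}r^\varepsilon(x)$. By (2.3), $v=\bar r+O(\varepsilon+\|Ax-\bar z\|)$. The assertions on $\ell$ follow from the definitions of $E$, $p_j$, and $\gamma_j$.

By (2.4), the vector $e=r^\varepsilon(x)-\omega_B(\varepsilon v)/\varepsilon$ belongs to $L$. Since $G'(u)=A^\top+O(\|u\|)$,
$$
g^\varepsilon(x)+\ell(x)=A^\top e+O(\varepsilon\|e\|).
$$
The rows indexed by $B$ read $q(x)=A_B^\top e+O(\varepsilon\|e\|)$. As $A_B^\top$ is injective on $L$, we obtain $e=A_B(A_B^\top A_B)^{-1}q(x)+O(\varepsilon\|q(x)\|)$. Substituting this into the last display gives (3.5). ∎

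Set $W=\operatorname{diag}(b/\bar z^2)$, $H=A_B^\top WA_B$, and $\nu(x)=\|H^{-1/2}g^\varepsilon_B(x)\|$.

**Proposition 3.4.** *There exist positive constants $\beta_1,\beta_2,\beta_3$ such that the following holds when $\delta$ and $\varepsilon$ are sufficiently small. For every positive $x\in U_\delta$, the point $x^+=R^\varepsilon x$ and the function $\mathcal V=V+\nu/(2\beta_2)$ satisfy*
$$
\|x^+-x\|=O\big(\varepsilon(\nu(x)+\Lambda(x))\big),\tag{3.6}
$$
$$
\nu(x^+)\le(1-\beta_1\varepsilon)\nu(x)+\beta_2\varepsilon\Lambda(x),\tag{3.7}
$$
$$
\mathcal V(x^+)\le\mathcal V(x)-\beta_3\varepsilon\big(\nu(x)+\Lambda(x)\big).\tag{3.8}
$$

*Proof.* We omit the argument $x$ and write $X=\operatorname{diag}(x)$. Since $\ell\ge0$, we have $\|x\ell\|\le\Lambda$. Hence (3.5) gives $\|xg^\varepsilon\|=O(\nu+\Lambda)$, and (2.2) gives
$$
x^+-x=\varepsilon X\Theta^\top q+O(\varepsilon\Lambda+\varepsilon^2\nu).
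$$
This proves (3.6).

By (2.3), the derivative of $g_B^\varepsilon$ on the segment $[x,x^+]$ is $-A_B^\top WA+o(1)$. Moreover $AX=A_B\Theta X+o(1)$, because $x_j=o(1)$ for $j\notin J$. Therefore
$$
g_B^\varepsilon(x^+)=(\mathrm{Id}-\varepsilon H\Theta X\Theta^\top)q+o(1)\,\varepsilon\nu+O(\varepsilon\Lambda).
$$
By Definition 2.1(a), the matrix $\Theta X\Theta^\top=\sum_jx_j\theta_j\theta_j^\top$ is positive definite at every point of the compact set $S$. Hence, for small $\delta$, the eigenvalues of $H^{1/2}\Theta X\Theta^\top H^{1/2}$ on $U_\delta$ are bounded above, and bounded below by a constant $2\beta_1>0$. Multiplying the last display by $H^{-1/2}$ and taking norms yields (3.7).

Finally, $\langle\hat x,\ell\rangle=0$ and $\Theta(x-\hat x)=(A_B^\top A_B)^{-1}A_B^\top(Ax-\bar z)=o(1)$. Inserting (3.5) into (3.2), we get
$$
V(x^+)-V(x)=-\varepsilon\Lambda+o(1)\,\varepsilon(\nu+\Lambda).
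$$
Together with (3.7), this gives
$$
\mathcal V(x^+)-\mathcal V(x)\le-\frac\varepsilon2\Lambda-\frac{\beta_1\varepsilon}{2\beta_2}\nu+o(1)\,\varepsilon(\nu+\Lambda),
$$
which implies (3.8). ∎

### 3.3 Existence and convergence of the limit cycles

We can now prove the main result. For $y_0>0$ and $k\in\mathbb N$, define
$$
\pi_k^\varepsilon=\underset{x\in S}{\operatorname{argmin}}\ \big(\mathrm{KL}(x,y_0)+k\langle c^\varepsilon,x\rangle\big).\tag{3.9}
$$

**Theorem 3.5.** *Suppose that Assumption 1.1 holds and that $b$ is regular. Let $E$, $F$, and $c^\varepsilon$ be as in Assumption 3.1. Then there exists $\eta>0$, depending only on $(A_i,b_i)_{i\in I}$, such that the following hold for every $y_0>0$.*

(i) *For every $\varepsilon\in\,]0,\eta[$, the process (1.3) converges linearly to a cycle $(x_i^\varepsilon)_{i\in I}$, and every point of this cycle has support $E$.*

(ii) *For every $\varepsilon\in\,]0,\eta[$, $E$ is the active set of every solution to (2.5). In particular, $E$ and $F$ depend neither on $B$ nor on the order of the operators.*

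(iii) *There exist $C>0$ and $\beta>0$ such that*
$$
(\forall\varepsilon\in\,]0,\eta[)(\forall k\in\mathbb N)\quad\|(R^\varepsilon)^ky_0-\pi_k^\varepsilon\|\le C\big(\varepsilon+e^{-\beta\varepsilon k}\big).\tag{3.10}
$$

(iv) *For every $i\in I$, $\|x_i^\varepsilon-P_Fy_0\|=O(\varepsilon)$ as $\varepsilon\to0$.*

*The constants in* (iii) *and* (iv) *may depend on $y_0$.*

*Proof.* Fix $\delta\le\delta_0$, and then $\eta\le1/(2m)$, so that Lemma 3.3, Proposition 3.4, and Lemma 3.2(ii) with $\kappa=\kappa_0$ apply for $\varepsilon<\eta$. By (3.4) and (2.3), we can also arrange that, on $U_\delta$ and for some $\beta_4>0$,
$$
\varepsilon\ell_j\ge\gamma_j\varepsilon^{p_j}/2\quad(j\notin E)\qquad\text{and}\qquad g_j^\varepsilon\le-\beta_4\quad(j\notin J).\tag{3.11}
$$
Write $x^k=(R^\varepsilon)^ky_0$, $\nu_k=\nu(x^k)$, and $\Lambda_k=\Lambda(x^k)$.

(i): By Lemma 3.2(i), the orbit enters $K_{\kappa_0}$ and stays there. Since $V\ge0$, Lemma 3.2(ii) shows that it enters $U_\delta$ and stays there too. Let $k_0$ be the first index such that $x^{k_0}\in U_\delta$. By (3.8),
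$$
\sup_{k\ge k_0}V(x^k)\le\mathcal V(x^{k_0})\quad\text{and}\quad\beta_3\varepsilon\sum_{k\ge k_0}(\nu_k+\Lambda_k)\le\mathcal V(x^{k_0}).\tag{3.12}
$$
In view of (3.6), the orbit has finite length. It therefore converges to a point $x_m^\varepsilon\in U_\delta$, and by continuity (1.3) converges to a solution of (1.4). Since $V$ is bounded along the orbit, $x_m^\varepsilon$ is positive on $E$.

As $\nu_k\to0$, (3.5) and (3.11) give $\limsup_kg_j^\varepsilon(x^k)<0$ for $j\notin E$. These coordinates thus tend to $0$ geometrically. The same then holds for $\Lambda_k$, for $\nu_k$ by (3.7), and for $\|x^{k+1}-x^k\|$ by (3.6). The individual steps are locally Lipschitz and preserve supports, so (i) follows.

(ii): Part (i) applies to every optimal basis $B'$ and identifies $E_{B'}$ as the support of the limit cycles for small $\varepsilon$. Hence $E_{B'}=E$. After decreasing $\eta$, the claim follows from Proposition 2.4.

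(iii): Choose $\kappa\ge\kappa_0$ such that $y_0\in K_\kappa$. The orbit stays in $K_\kappa$, so the left-hand side of (3.10) is bounded. We may therefore assume that $\varepsilon$ is as small as we wish. The constants below depend on $y_0$, but not on $\varepsilon$ or $k$. Lemma 3.2(ii) gives $k_0=O(1/\varepsilon)$ and $V(x^k)\le V(y_0)$ for $k\le k_0$. Hence (3.12) yields
$$
\varepsilon\sum_{k\ge k_0}\nu_k=O(1)\quad\text{and}\quad\lambda_k=O(1),\quad\text{where}\quad\lambda_k=\log\big(x_B^k/y_{0,B}\big).\tag{3.13}
$$
Set $\beta=\min\{\beta_1,\beta_4\}/2$ and $\tau_k=\varepsilon+e^{-\beta\varepsilon k}$. We proceed in three steps.

*Step 1.* We claim that
$$
\sum_{j\notin J}x_j^k=O(\tau_k)\quad\text{and}\quad\|Ax^k-\bar z\|=O(\tau_k).\tag{3.14}
$$
For $k\le k_0$ this is clear, since $\tau_k$ is then bounded away from $0$. Let $k\ge k_0$. The first estimate follows from (3.11). Since $\ell_j=O(\varepsilon)$ for $j\in J$, it implies that $\Lambda_k=O(\tau_k)$. As $\tau_{k+1}\ge(1-\beta\varepsilon)\tau_k$ and $\beta<\beta_1$, induction in (3.7) gives $\nu_k=O(\tau_k)$.

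Now put $d=Ax^k-\bar z$ and $d'=\bar r-\rho(Ax^k)$. The first estimate in (3.14) gives $\mathrm{proj}_{L^\perp}d=O(\tau_k)$. Since $A_B^\top d'=-q(x^k)+O(\varepsilon)$, we also have $\mathrm{proj}_Ld'=O(\tau_k)$. The map $-\rho$ is Lipschitz and strongly monotone on $A(U_\delta)$. Hence
$$
\|d\|^2=O(\langle d,d'\rangle)=O(\tau_k\|d\|),
$$
which proves (3.14).

*Step 2.* Let $j\in J$. By (2.2),
$$
\log\frac{x_j^k}{y_{0,j}}-\langle\theta_j,\lambda_k\rangle+kc_j^\varepsilon=\sum_{s<k}\Big(\varepsilon g_j^\varepsilon(x^s)-\varepsilon\langle\theta_j,g_B^\varepsilon(x^s)\rangle+c_j^\varepsilon\Big).
$$
The terms with $s<k_0$ are $O(\varepsilon^2)$, by (2.3), the identity $a_j=A_B\theta_j$, and $c_j^\varepsilon=O(\varepsilon^2)$. The terms with $s\ge k_0$ are $O(\varepsilon^2\nu_s+c_j^\varepsilon\tau_s)$, by (3.4), (3.5), and (3.14). Using (3.13) and $\sum_{s<k}\tau_s\le k\varepsilon+O(1/\varepsilon)$, we find that the sum is $O(\varepsilon(1+kc_j^\varepsilon))$.

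For $\lambda\in\mathbb R^B$, define
$$
\xi_j(\lambda)=y_{0,j}\exp\big(\langle\theta_j,\lambda\rangle-kc_j^\varepsilon\big)\quad(j\in J),\qquad\xi_j(\lambda)=0\quad(j\notin J).
$$
For $j\in J$ and $t=kc_j^\varepsilon$, we have shown that $x_j^k=\xi_j(\lambda_k)e^{O(\varepsilon(1+t))}$, and $\xi_j(\lambda_k)=O(e^{-t})$ by (3.13). For small $\varepsilon$ it follows that
$$
|x_j^k-\xi_j(\lambda_k)|=O\big(\varepsilon(1+t)e^{-t/2}\big)=O(\varepsilon).
$$
Together with (3.14), this gives
$$
\|x^k-\xi(\lambda_k)\|=O(\tau_k).\tag{3.15}
$$

*Step 3.* Consider $\chi(\lambda)=\sum_j\xi_j(\lambda)-\langle\zeta,\lambda\rangle$. It is the sum of a nonnegative convex function and the fixed function $\sum_{j\in B}(y_{0,j}e^{\lambda_j}-\zeta_j\lambda_j)$. The latter is coercive, and strongly convex on bounded sets. Since $\chi(0)\le\|y_0\|_1$, $\chi$ has a minimizer $\mu$ that is bounded uniformly in $k$ and $\varepsilon$.

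The equation $\nabla\chi(\mu)=\Theta\xi(\mu)-\zeta=0$ means that $\xi(\mu)\in S$. At this point, the gradient of the objective in (3.9) with respect to the coordinates in $J$ is $(\langle\theta_j,\mu\rangle)_{j\in J}$, which is orthogonal to $S-S$. Hence $\xi(\mu)=\pi_k^\varepsilon$.

On the other hand, (3.14) and (3.15) give $\nabla\chi(\lambda_k)=\Theta x^k-\zeta+O(\tau_k)=O(\tau_k)$. Strong convexity yields $\|\lambda_k-\mu\|=O(\tau_k)$. Since $\xi$ is Lipschitz on bounded sets, uniformly in $k$ and $\varepsilon$, (3.10) follows from (3.15).

(iv): On $S$, the function $\langle c^\varepsilon,\cdot\rangle$ is nonnegative and vanishes exactly on $F$. Thus
$$
\mathrm{KL}(\pi_k^\varepsilon,y_0)+k\langle c^\varepsilon,\pi_k^\varepsilon\rangle\le\mathrm{KL}(P_Fy_0,y_0).
$$
By compactness of $S$, $\pi_k^\varepsilon\to P_Fy_0$ as $k\to+\infty$. Passing to the limit in (3.10) gives the claim for $i=m$. The other cases follow from (1.4), since $\|x_i^\varepsilon-x_{i-1}^\varepsilon\|=O(\varepsilon)$. ∎

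Because (3.10) is uniform in $k$, it also describes how the limit is reached: the orbit passes through a finite chain of faces, each on its own time scale.

**Corollary 3.6.** *In the setting of Theorem 3.5, define, for every integer $p\ge1$,*
$$
F_p=\{x\in S\mid x_j=0\ \text{for every }j\notin E\text{ such that }p_j\le p\}.
$$
*Thus $S=F_1\supset F_2\supset\cdots$, and $F_p=F$ for large $p$. The following hold.*

(i) *If $k_\varepsilon\varepsilon^p\to+\infty$ and $k_\varepsilon\varepsilon^{p+1}\to0$ as $\varepsilon\to0$, then $(R^\varepsilon)^{k_\varepsilon}y_0\to P_{F_p}y_0$.*

(ii) *$F_2$ is the solution set of the linear program*
$$
\underset{x\in S}{\text{minimize}}\ \ \Big\langle x,\sum_{i\in I}(A_i^\top\bar r_i)^2\Big\rangle.\tag{3.16}
$$
*In particular, if (3.16) has a unique solution, then the limit cycles converge to it as $\varepsilon\to0$, for every $y_0>0$.*

*Proof.* (i): For $j\in J\smallsetminus E$, the coefficient $k_\varepsilon c_j^\varepsilon$ tends to $+\infty$ if $p_j\le p$, and to $0$ otherwise. Comparing with $P_{F_p}y_0$ as in the proof of Theorem 3.5(iv), we get $\pi^\varepsilon_{k_\varepsilon}\to P_{F_p}y_0$. Since $\varepsilon k_\varepsilon\to+\infty$, the claim follows from (3.10).

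(ii): Let $x\in S$ and $u=\omega_B(\varepsilon\bar r)$. Then
$$
G(u)=A^\top u-\frac{\varepsilon^2}2\sum_{i\in I}(A_i^\top\bar r_i)^2+O(\varepsilon^3)\quad\text{and}\quad\langle x-\hat x,G(u)\rangle=-\varepsilon^2\sum_{p_j=2}\gamma_jx_j+O(\varepsilon^3).
$$
As $A(x-\hat x)=0$, the objective in (3.16) differs on $S$ from $2\sum_{p_j=2}\gamma_jx_j$ by a constant. ∎

The results for affine projections [4, 11] suggest that the limit should be $P_Sy_0$. This is true in the first example below and false in the second.

**Example 3.7.** Suppose that every column of every $A_i$ is a coordinate vector, as in iterative proportional fitting. Then $G(u)=A^\top\log(\mathbf 1+u)$, so $G_B(u)=0$ implies $G_J(u)=0$. For regular data we therefore have $F=S$, and the limit cycles converge to $P_Sy_0$.

**Example 3.8.** Let $d\ge1$, $n\ge d+2$, $0<t_1<\dots<t_n<1$, and $m=2$. Let the $j$th columns of $A_1$ and $A_2$ be the binomial distributions with parameters $(d,t_j)$ and $(1,t_j)$, respectively. Then $A_1^\top u_1$ is a polynomial of degree at most $d$ in $t$, evaluated at the nodes, and every such polynomial occurs. Likewise $A_2^\top u_2=\alpha(u)+\beta(u)t$, where $\alpha$ and $\beta$ are linear forms, and $\beta$ does not vanish identically on $\ker A^\top$.

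Consider the data $b=z(\mathbf 1+r)$, where $z=Ax$ with $x>0$, and $r\in\ker A^\top$ with $r>-\mathbf 1$. For these data $\bar z=z$, $\bar r=r$, and $J=\{1,\dots,n\}$. They form an open set, because the map $(z,r)\mapsto b$ has injective derivative on $\operatorname{ran}A\times\ker A^\top$. Indeed, if $(\mathbf 1+r)\dot z+z\dot r=0$, taking the scalar product with $\dot z/z$ gives $\dot z=0$, and then $\dot r=0$. We take $b$ in this open set and outside the hypersurface of Proposition 2.2.

The set $S$ consists of the nonnegative measures on the nodes with prescribed moments of orders $0,\dots,d$, and any $d+1$ nodes form a basis $B$. Suppose that $u$ is small and $G_B(u)=0$. The polynomial $(1+A_1^\top u_1)(1+\alpha+\beta t)-1$ has degree at most $d+1$ and vanishes at the nodes in $B$. If $\beta\ne0$ it equals $-1$ at $t=-(1+\alpha)/\beta$, and if $\beta=0$ it is zero. In both cases,
$$
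e^{G_j(u)}-1=-\prod_{s\in B}\frac{\beta\,(t_s-t_j)}{1+\alpha+\beta t_s}.
$$
Hence $E_B=B$, and $h_{B,j}(v)=-\beta(v)^{d+1}\prod_{s\in B}(t_s-t_j)$ for $j\notin B$. Up to an additive constant on $S$,
$$
\langle c^\varepsilon,x\rangle=\big(-\varepsilon\beta(\bar r)\big)^{d+1}\sum_jt_j^{d+1}x_j.
$$
Thus the iterates stay near $P_Sy_0$, which has full support, as long as $\varepsilon^{-1}\ll k\ll\varepsilon^{-d-1}$. Nevertheless, for every $y_0>0$, the limit cycles converge to the same vertex of $S$, at which the moment of order $d+1$ is extremal. Since $d$ is arbitrary, the selection can take place at any order $d+1\ge2$ in $\varepsilon$.

### 3.4 Nonregular data

We conclude by showing that regularity cannot be dropped from Theorem 3.5, even when Definition 2.1(a) holds. The construction makes the drift along $S$ imitate the cyclic competition model of May and Leonard [19].

Write $x=(u,v,w)\in(\mathbb R^3)^3$, let $\Pi$ be the permutation matrix such that $\Pi^\top u=(u_2,u_3,u_1)$, and set
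$$
\begin{aligned}
A_1x&=\big(u+v,\ \langle\mathbf 1,u\rangle\big),&b_1&=(2,2,2,\tfrac32),\\
A_2x&=u+w,&b_2&=(2,2,2),\\
A_3x&=\big(u+v+5\Pi(u+w),\ \langle\mathbf 1,u\rangle\big),\quad&b_3&=(12,12,12,\tfrac12).
\end{aligned}\tag{3.17}
$$
Assumption 1.1 holds after dividing $A$ and $b$ by $7$. This only rescales $\varepsilon$, so we work with (3.17) as written.

Let $\Delta$ be the unit simplex of $\mathbb R^3$. At a point with $u\in\Delta$ and $v=w=2\cdot\mathbf 1-u$, the residuals vanish except for the values $1/2$ and $-1/2$ in the two scalar rows, and so $\nabla\Phi=0$. These points therefore form the set $S$, and $L=\operatorname{ran}A$ has dimension $7$. Condition (a) holds, since the six columns of $v$ and $w$, together with any one column of $u$, are independent.

**Proposition 3.9.** *For the system (3.17), let $y_0=(u^0,v^0,w^0)$ be a positive point of $S$ such that $u^0\ne\mathbf 1/3$. Then, for every sufficiently small $\varepsilon$, the sequence $((R^\varepsilon)^ky_0)_{k\in\mathbb N}$ does not converge.*

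*Proof.* *Step 1: the orbit stays close to $S$.* For $x\in D$ near $S$, put $e=\|Ax-\bar z\|$. Then $\Phi(x)-\min\Phi$ is comparable to $e^2$, and $\|\nabla\Phi(x)\|=O(e)$. By condition (a) and the strong monotonicity of $-\rho$, the sum $\sum_jx_j(\partial_j\Phi(x))^2$ is at least a positive multiple of $e^2$. Since $R^\varepsilon x=x-\varepsilon x\nabla\Phi(x)+O(\varepsilon^2)$, Taylor's formula gives, for some $\gamma>0$,
$$
\Phi(R^\varepsilon x)\le\Phi(x)-2\gamma\varepsilon e^2+O(\varepsilon^2e+\varepsilon^4)\le\Phi(x)-\gamma\varepsilon e^2+O(\varepsilon^3).
$$
By induction, $e=O(\varepsilon)$ along the whole orbit. The estimates below are uniform on the closure of the orbit.

*Step 2: the drift.* Write $r^\varepsilon(x)=((r_1,s_1),r_2,(r_3,s_3))$. Then $r_1,r_2,r_3$ are $O(\varepsilon)$, $s_1=\frac12+O(\varepsilon)$, and $s_3=-\frac12+O(\varepsilon)$. Put $\tau=\varepsilon^{-1}\log((1+\varepsilon s_1)(1+\varepsilon s_3))$. Up to $O(\varepsilon^3)$, the three parts of $g^\varepsilon(x)$ are
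$$
\begin{aligned}
g_u&=\tau\mathbf 1+(1-\tfrac\varepsilon2)r_1+r_2+(1+\tfrac\varepsilon2)(r_3+5\Pi^\top r_3),\\
g_v&=r_1+r_3,\qquad g_w=r_2+5\Pi^\top r_3.
\end{aligned}
$$
Up to $O(\varepsilon^2)$, the first step of the sweep adds $\varepsilon u/2$ to $u$, and the second step changes nothing. To the same accuracy,
$$
2r_1=2\cdot\mathbf 1-u-v,\qquad2r_2=2\cdot\mathbf 1-u-w-\tfrac\varepsilon2u,\qquad12r_3=2r_1+10\Pi r_2-\tfrac\varepsilon2u.
$$
Eliminating $r_1$ and $r_2$ gives $64r_3=2g_v+10\Pi g_w-\varepsilon u/2+O(\varepsilon^2)$. With $Q=2\,\mathrm{Id}+5\Pi^\top$, we obtain
$$
\begin{aligned}
g_u-g_v-g_w&=\tau\mathbf 1+\tfrac\varepsilon2(Qr_3-g_v)+O(\varepsilon^3)\\
&=\tau\mathbf 1-\tfrac{\varepsilon^2}{256}Qu+\varepsilon N(g_v,g_w)+O(\varepsilon^3),
\end{aligned}\tag{3.18}
$$
where $N$ is a fixed linear map.

*Step 3: the center of $\Delta$ repels the orbit.* Let $P=\mathrm{proj}_{\mathbf 1^\perp}$ and
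$$
\sigma=P\big(\log u-\log v-\log w-\varepsilon N(\log v,\log w)\big).
$$
By (2.2) and (3.18), one sweep changes $\sigma$ by $-\varepsilon^3QPu/256+O(\varepsilon^4)$. Consider the convex function
$$
f(\sigma)=\max_{a\in\Delta}\Big(\langle\sigma,a\rangle-\sum_{s=1}^3\big(a_s\log a_s+2(2-a_s)\log(2-a_s)\big)\Big).
$$
It is the conjugate of a strongly convex function, so $\nabla f$ is Lipschitz. Moreover, $\nabla f$ is a homeomorphism from $\mathbf 1^\perp$ onto the relative interior of $\Delta$, with inverse $a\mapsto P(\log a-2\log(2\cdot\mathbf 1-a))$. Applying this inverse to $u/\langle\mathbf 1,u\rangle$ and using Step 1, we get $\nabla f(\sigma)=u+O(\varepsilon)$. Since $\langle Pu,QPu\rangle=-\|Pu\|^2/2$, convexity shows that one sweep increases $f(\sigma)$ by at least
$$
\frac{\varepsilon^3}{512}\|Pu\|^2-O(\varepsilon^4).\tag{3.19}
$$

The only minimizer of $f$ on $\mathbf 1^\perp$ is $0$. As $u^0\ne\mathbf 1/3$, there exists $\mu>0$ such that $f(\sigma)\ge f(0)+\mu$ initially, for all small $\varepsilon$. On this superlevel set, $\|P\nabla f\|$ is bounded away from $0$, so (3.19) is positive for small $\varepsilon$. The orbit therefore remains in the superlevel set. Hence $\|Pu\|$ is bounded away from $0$ along the orbit, uniformly for small $\varepsilon$.

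*Step 4: no other limit is possible.* Suppose that the orbit converges. At its limit we have $xg^\varepsilon(x)=0$. We also have $g^\varepsilon(x)\le0$, since otherwise a positive coordinate of the orbit would grow geometrically. Thus $g_v=g_w=0$, and (3.18) shows that $(Qu)_s\le\min Qu+O(\varepsilon)$ whenever $u_s>0$.

If this happened along a sequence $\varepsilon\to0$, a cluster point would be a vector $u\in\Delta\smallsetminus\{\mathbf 1/3\}$ such that $(Qu)_s=2u_s+5u_{s+1}$ is minimal at every $s\in\operatorname{supp}u$, with indices taken modulo $3$. Suppose that one coordinate vanishes, say $u_2=0$. Then $(Qu)_3>(Qu)_1$, so $u_3=0$. But then $u_1=1$ and $(Qu)_1=2>0=(Qu)_2$, which is impossible. Hence $u>0$ and $Qu$ is a multiple of $\mathbf 1$. Since $Q$ is invertible and $Q\mathbf 1=7\cdot\mathbf 1$, we get $u=\mathbf 1/3$, a contradiction. ∎
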